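\documentclass{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\A}[1]{$\boldsymbol{A_{#1}}$}

\title{A short proof of posterior contraction under a sieve prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the general theorem of Arbel,
Gayraud and Rousseau on posterior contraction under sieve priors. A change
of measure, applied to a single bounded statistic, reduces the theorem to
elementary estimates on cubes. The proof needs no lower bound on the
marginal likelihood, no global test and no external entropy or contraction
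result. It gives the original rate and the original order of the remainder,
for every moment order $m>0$, and it covers the truncated prior. We also show
that the form of slow variation used in the original proof cannot be
weakened to the textbook one.
\end{abstract}

\section{Introduction}

Since the work of \citet{GGV} and \citet{SW}, posterior contraction rates in
nonparametric models have mostly been obtained by one method, which
\citet{GV} extended to general experiments. The posterior probability of a
set is written as a ratio. Tests show that the numerator is small, and prior
mass on a Kullback-Leibler neighbourhood shows that the denominator is
unlikely to be small.

This paper is about \emph{sieve priors} \citep{Zhao,SW}. Let $X^n$ have law
$P_{\bt}$, where $\bt\in\Theta\subseteq\R^{\mathbb N}$, with a jointly
measurable density $p_{\bt}$ relative to a $\sigma$-finite measure $\mu$.
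Identify $\R^k$ with the set $\Theta_k$ of sequences that vanish after the
$k$th entry. A sieve prior draws a dimension, and then that many independent
coordinates:
\begin{equation}\label{eq:prior}
\Pi=\sum_{k\ge1}\pi(k)\Pi_k,\qquad
\Pi_k(d\bt)=\prod_{i=1}^k\frac1{\tau_i}\,
g\Big(\frac{\theta_i}{\tau_i}\Big)d\theta_i\quad\text{on }\Theta_k .
\end{equation}
Here $\pi$ is a probability on the positive integers, $g$ is a probability
density and $\tau_i>0$. In the \emph{truncated} prior, each $\Pi_k$ is
conditioned on $\|\bt\|_1\le r_1$. With $\bar p=\int p_{\bt}\,d\Pi(\bt)$,
the posterior is characterized by
\begin{equation}\label{eq:bayes}
\bar p(x)\,\Pi(B|x)=\int_B p_{\bt}(x)\,d\Pi(\bt),
\end{equation}
and is set equal to the prior where $\bar p$ is zero or infinite.

\citet{AGR}, hereafter AGR, found five conditions under which this posterior
contracts at an explicit rate in an arbitrary model. This is their
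Theorem~1, from which they derive adaptation over Sobolev classes. Their
proof follows the method above. It rests on three lemmas of their own and on
the denominator bound of \citet[Lemma~10]{GV}. The shortest comparable
treatment that we know is that of \citet{SG}, for independent observations.
There the estimates on the coefficient prior are taken as hypotheses, and
the conclusion is drawn from a general theorem of \citet{GV}, whose proof
contains the construction of the test and the denominator bound.

Our objective is a complete proof with fewer ingredients. We never treat the
posterior as a ratio. Instead we cut the set of distant parameters into
cells, attach a test to each cell, and let $T\in[0,1]$ be the posterior mass
of the cells whose tests accept the true parameter. By \eqref{eq:bayes}, the
mean of $T$ under $\bar p$ is exactly a prior integral of type~II errors.
Because $T$ is bounded, this can be transferred to the true law by comparing
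two densities at a time. As a result:
\begin{itemize}
\item The denominator bound disappears, together with the Kullback-Leibler
neighbourhood and the moment inequalities needed to apply it. Markov's
inequality at a fixed parameter is enough.
\item No global test is built, and the complement of the sieve is just one
more cell, with the zero test.
\item The remaining estimates are done coordinate by coordinate. They involve
no volumes or coverings of Euclidean balls, and no case distinction on the
tail exponent of $g$.
\end{itemize}

The change of measure has a history. Working under a mixture of laws close to
the true one is an idea of \citet{LeCam}, developed by \citet{Birge}. Our
Lemma~\ref{lem} is a variant of Le Cam's inequality and of the remote
contiguity argument of \citet{Kleijn}, which is the closest work in method
(see Lemma~2.2, Equation~(8) and Proposition~3.6 of the arXiv version). Those
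results measure the type~I error under the mixture, and Le Cam's inequality
also contains a total variation distance. The conditions of AGR do not
directly control either quantity, so we split off the type~I errors
\emph{before} changing measure. Summing over the cells of a partition is also
classical \citep[see][]{WLP,Birge}, and the union bound in Step~2 of the
proof is that of \citet[Equation~(2.10)]{SG}.

Section~\ref{sec:general} contains the assumptions, the theorem and two
examples. The whole proof of the theorem is in Sections~\ref{sec:lemma}
and~\ref{sec:proof} of the Appendix.

\subsection*{Notations}

The model and the prior may depend on $n$, which is left implicit. The true
parameter is $\bt_0$, with law $P_0$, density $p_0$ and expectation $\E_0$.
Its projection on $\Theta_k$ is $\bt_{0k}$, with density $p_{0k}$. The loss
$d_n$ is a measurable semimetric on $\Theta$, and a test is a statistic with
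values in $[0,1]$. For densities $f,f'$, set
\begin{align*}
K(f,f')&=\int f\log\frac f{f'}\,d\mu, &
V_{m,0}(f,f')&=\int f\,\Big|\log\frac f{f'}-K(f,f')\Big|^m d\mu,\\
\widetilde K(f,f')&=\int p_0\Big|\log\frac f{f'}\Big|\,d\mu, &
\widetilde V_{m,0}(f,f')&=\int p_0\Big|\log\frac f{f'}-K(f,f')\Big|^m d\mu .
\end{align*}
The sign $\lesssim$ hides a factor that does not depend on $n$.

\section{General case}\label{sec:general}

Let $\epsilon_n\to0$ with $n\epsilon_n^2/\log n\to\infty$. Given $j_0>0$,
$M_0>1$ and $Q>0$, put
\begin{gather*}
j_n=\Big\lfloor \frac{j_0n\epsilon_n^2}{\log n}\Big\rfloor,\qquad
k_n=\Big\lfloor \frac{M_0j_n\log n}{L(n)}\Big\rfloor,\\
\Theta_{k_n}(Q)=\{\bt\in\Theta_{k_n}:\|\bt\|_2\le n^Q\}.
\end{gather*}
The function $L$ is positive, at most $\log$ for large arguments, and slowly
varying. Slow variation is understood as in the proof of AGR (see
Remark~\ref{rem:reading}). What we use is that, for some $\kappa>0$ and all
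large $n$,
\begin{equation}\label{eq:L}
L(n)\ge 1/n\qquad\text{and}\qquad
L(\ell)\ge\kappa L(n)\quad\text{for all }\ell>k_n .
\end{equation}
Increasing $M_0$ preserves \eqref{eq:L} with the same $\kappa$.

\subsection{Assumptions}

These are the five conditions of AGR. They are required for large $n$, with
constants that do not depend on $n$.

\medskip\noindent
\A1 \textbf{Approximation.} For some $m>0$,
\[
K(p_0,p_{0j_n})\le n\epsilon_n^2,\qquad
V_{m,0}(p_0,p_{0j_n})\le(n\epsilon_n^2)^{m/2}.
\]

\noindent
\A2 \textbf{Local control of the likelihood.} For some $H_1>0$, every
$\bt\in\Theta_{j_n}$ with $\|\bt-\bt_{0j_n}\|_2\le n^{-H_1}$ satisfies
\[
\widetilde K(p_{0j_n},p_{\bt})\le n\epsilon_n^2,\qquad
\widetilde V_{m,0}(p_{0j_n},p_{\bt})\le(n\epsilon_n^2)^{m/2}.
\]

\noindent
\A3 \textbf{Continuity of the loss.} For some $D_0,D_1\ge0$ and $D_2>0$,
\[
d_n(\bt,\bt')\le D_0k_n^{D_1}\|\bt-\bt'\|_2^{D_2}
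\qquad\text{for }\bt,\bt'\in\Theta_{k_n}(Q).
\]

\noindent
\A4 \textbf{Local tests.} For some $c_1>0$ and $\zeta\in(0,1)$, each
$\bt_1\in\Theta_{k_n}(Q)$ has a test $\phi$ such that
\[
\E_0\phi\le e^{-c_1nd_n^2(\bt_0,\bt_1)},\qquad
\E_{\bt}(1-\phi)\le e^{-c_1nd_n^2(\bt_0,\bt_1)},
\]
the second bound holding whenever $d_n(\bt,\bt_1)<\zeta d_n(\bt_0,\bt_1)$.

\medskip\noindent
\A5 \textbf{The prior.} For some positive
$a,b,G_1,\dots,G_4,\alpha,\tau_0,H_2,C$,
\begin{gather*}
e^{-akL(k)}\le\pi(k)\le e^{-bkL(k)}\quad(k\ge1),\\
G_1e^{-G_2|z|^\alpha}\le g(z)\le G_3e^{-G_4|z|^\alpha}\quad(z\in\R),\\
\sup_{i\ge1}\tau_i\le\tau_0,\qquad
\min_{i\le k_n}\tau_i\ge n^{-H_2},\qquad
\sum_{i\le j_n}|\theta_{0i}/\tau_i|^\alpha\le Cj_n\log n .
\end{gather*}

\begin{rem}\label{rem:reading}
We state explicitly some conventions that AGR fix in their proofs. Their
Lemma~1 divides by $D_2$, which is therefore positive. Their Lemma~2 takes
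$M_0$ and $Q$ large. It uses the properties of $L$ through the inequalities
$L(\ell)\ge L(k_n)$ for $\ell\ge k_n$ and $k_nL(k_n)\gtrsim j_n\log n$, which
together give the second part of \eqref{eq:L}. For the truncated prior, their
Lemma~3 takes $r_1>2\|\bt_{0j_n}\|_1$, which implies $r_1>\|\bt_0\|_1$.

The first part of \eqref{eq:L} is true of every slowly varying function. The
second always holds for the geometric prior ($L=1$). It holds for the Poisson
prior ($L=\log$) when $n\epsilon_n^2$ exceeds a positive power of $n$, as it
does for all Sobolev rates. Proposition~\ref{prop} shows that the theorem is
false if this part is omitted.
\end{rem}

\subsection{Results}

The following is Theorem~1 of AGR, with an explicit remainder.

\begin{thm}\label{thm}
Assume \A1--\A5, with $Q\ge1+1/\alpha$ and $M_0$ large enough. Then, for $M$
large enough and all large $n$,
\[
\E_0\Pi\Big(d_n^2(\bt,\bt_0)\ge M\frac{\log n}{L(n)}\epsilon_n^2
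\,\Big|\,X^n\Big)
\le 2(n\epsilon_n^2)^{-m/2}+e^{-n\epsilon_n^2}.
\]
In particular, the left-hand side is $\mathcal O((n\epsilon_n^2)^{-m/2})$.
The same bound holds for the truncated prior if $r_1>\|\bt_0\|_1$.
\end{thm}

\begin{proof}
This is done in Section~\ref{sec:proof}.
\end{proof}

\subsection{Examples}

\subsubsection{White noise}

In the proof, the term $2(n\epsilon_n^2)^{-m/2}$ is only a bound on
$P_0(p_0>e^{6n\epsilon_n^2}p_{\bt})$ for $\bt$ in a small cube around
$\bt_{0j_n}$. Any better bound can replace it. In the Gaussian white noise
model, $\log(p_0/p_{\bt})$ has law $\mathcal N(v/2,v)$ under $P_0$, where
$v=n\|\bt-\bt_0\|_2^2$. By \A1, $v\le3n\epsilon_n^2$ on the cube, so the
probability is at most $e^{-3n\epsilon_n^2}$. The remainder in
Theorem~\ref{thm} is then $\mathcal O(e^{-n\epsilon_n^2})$. Exponential
remainders under a Bernstein condition on the likelihood ratio were obtained
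by \citet{Han}.

\subsubsection{A nearly parametric rate}

The function $\log$ is slowly varying in the textbook sense, that is,
$L(sx)/L(x)\to1$ as $x\to\infty$ for each $s>0$. However, it violates
\eqref{eq:L} when $n\epsilon_n^2$ is a power of $\log n$, and the posterior
can then be inconsistent.

\begin{prop}\label{prop}
Let $n\epsilon_n^2=(\log n)^2$, $j_0=1$ and $L=\max(1,\log)$. There are a
model, a loss and a sieve prior that satisfy \A1--\A5 for every $M_0$ and
$Q$, and for which $\E_0\Pi(d_n(\bt,\bt_0)\ge1|X^n)\to1$.
\end{prop}

\begin{proof}
The construction is in Section~\ref{sec:counter}.
\end{proof}

\appendix
\section{Appendix}

\subsection{One lemma}\label{sec:lemma}

\begin{lem}\label{lem}
Suppose that $\Pi(U)>0$ and that $P_0(p_0>\lambda p_{\bt})\le\eta$ for all
$\bt\in U$, where $\lambda>0$. For any measurable partition $S_0,\dots,S_N$
of a set $S\subseteq\Theta$ and any tests $\phi_0,\dots,\phi_N$,
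\[
\E_0\Pi(S|X^n)\le\eta+\sum_i\E_0\phi_i
+\frac{\lambda}{\Pi(U)}\sum_i\int_{S_i}\E_{\bt}(1-\phi_i)\,d\Pi(\bt).
\]
\end{lem}

\begin{proof}
Let $T=\sum_i(1-\phi_i)\Pi(S_i|X^n)$. Then $0\le T\le1$ and
$\Pi(S|X^n)\le T+\sum_i\phi_i$. For $\bt\in U$, splitting according to
whether $p_0>\lambda p_{\bt}$ gives $\E_0T\le\eta+\lambda\E_{\bt}T$. Average
this inequality over $U$ under the prior, and note that by Fubini's theorem
and \eqref{eq:bayes},
\[
\int_U\E_{\bt}T\,d\Pi(\bt)\le\int T\bar p\,d\mu
=\sum_i\int_{S_i}\E_{\bt}(1-\phi_i)\,d\Pi(\bt).\qedhere
\]
\end{proof}

\subsection{Theorem \ref{thm}}\label{sec:proof}

\begin{proof}
Write $j=j_n$, $k=k_n$, $t=n\epsilon_n^2$ and $u=t\log n/L(n)$. The set of
interest is $S=\{\bt:nd_n^2(\bt,\bt_0)\ge Mu\}$. Throughout, $n$ is large, so
that $t\le u$, $j\le n$ and $j\le k\le n^2$.

\medskip\noindent
\emph{Step 1: the set $U$.}
Let $U\subset\Theta_j$ be the cube with centre $\bt_{0j}$ and half-side
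$h=n^{-1-H_1-H_2}$. Since $h\le\tau_i$ for $i\le j$, we have
$|\theta_i/\tau_i|^\alpha\le2^\alpha(|\theta_{0i}/\tau_i|^\alpha+1)$ on $U$.
Hence \A5 and $j\log n\le j_0t$ give
\begin{equation}\label{eq:mass}
\Pi(U)\ge\pi(j)\Pi_j(U)\ge
n^{-aj}\Big(\frac{2hG_1}{\tau_0}\Big)^{j}e^{-2^\alpha G_2(Cj\log n+j)}
\ge e^{-ct},
\end{equation}
where $c>0$ does not depend on $M_0$, $Q$ or $M$.

Fix $\bt\in U$, and put $Y=\log(p_{0j}/p_{\bt})$ and $y=K(p_{0j},p_{\bt})$.
As $\sqrt j\,h\le n^{-H_1}$, Condition \A2 and Markov's inequality give
\[
P_0(|Y|>2t)\le\tfrac12,\qquad P_0(|Y-y|>t)\le t^{-m/2}<\tfrac12 .
\]
Some outcome avoids both events, so $y\le3t$, and therefore
$P_0(Y>4t)\le t^{-m/2}$. Markov's inequality and \A1 also give
$P_0(\log(p_0/p_{0j})>2t)\le t^{-m/2}$. Thus Lemma~\ref{lem} applies with
$\lambda=e^{6t}$ and $\eta=2t^{-m/2}$.

\medskip\noindent
\emph{Step 2: the outer cell.}
Take $S_0=S\setminus\Theta_k(Q)$ and $\phi_0=0$. A draw from the prior can
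fall in $S_0$ only if its dimension exceeds $k$, or if one of its first $k$
coordinates exceeds $n^Q/\sqrt k\ge n^{1/\alpha}$ in absolute value. By \A5
and \eqref{eq:L},
\begin{align}
\Pi(S_0)&\le\sum_{\ell>k}e^{-b\kappa\ell L(n)}
+k\int_{|z|>n^{1/\alpha}/\tau_0}G_3e^{-G_4|z|^\alpha}dz\label{eq:tail}\\
&\lesssim ne^{-b\kappa kL(n)}+n^2e^{-G_4n/(2\tau_0^\alpha)}.\notag
\end{align}
Fix $M_0$ with $b\kappa j_0M_0>c+7$. Since $kL(n)\sim j_0M_0t$,
$\log n=o(t)$ and $t=o(n)$, we obtain $\Pi(S_0)=o(e^{-(c+7)t})$.

\medskip\noindent
\emph{Step 3: the inner cells.}
Let $H=1+(2D_1+1)/D_2$. A grid of half-open cubes of side $n^{-H}$ cuts
$S\cap\Theta_k(Q)\subset[-n^Q,n^Q]^k$ into nonempty cells $S_1,\dots,S_N$,
where
\[
N\le(2n^{Q+H}+2)^k\le e^{c'u},\qquad c'=(Q+H+1)j_0M_0 .
\]
Pick $\bt^{(i)}\in S_i$ and let $\phi_i$ be its test from \A4. By \A3, every
$\bt\in S_i$ satisfies
\[
d_n(\bt,\bt^{(i)})\le D_0k^{D_1}(\sqrt k\,n^{-H})^{D_2}
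\le\frac{D_0}{n}<\frac{\zeta}{\sqrt n}\le\zeta d_n(\bt_0,\bt^{(i)}).
\]
So $\E_0\phi_i$ and $\E_{\bt}(1-\phi_i)$, for $\bt\in S_i$, are at most
$e^{-c_1Mu}$.

\medskip
Lemma~\ref{lem} now yields
\[
\E_0\Pi(S|X^n)\le 2t^{-m/2}+e^{(c'-c_1M)u}
+e^{(c+6)t}\big(\Pi(S_0)+e^{-c_1Mu}\big).
\]
When $c_1M\ge c'+c+8$, the last two terms are $o(e^{-t})$, which proves the
bound.

For the truncated prior, $U$ lies in the ball $\|\bt\|_1\le r_1$, because
$\|\bt_0\|_1<r_1$ and $jh\to0$. Conditioning on this ball can only increase
$\Pi_j(U)$, so \eqref{eq:mass} still holds. No coordinate exceeds $r_1$ in
absolute value, so \eqref{eq:tail} holds without its second term. The prior
enters nowhere else.
\end{proof}

\subsection{Proposition \ref{prop}}\label{sec:counter}

\begin{proof}
Take $\Theta=l^2$ and $\theta_{0i}=e^{-i}$. Let $\pi(k)=1/((e-1)k!)$, let $g$
be the standard Gaussian density, and let $\tau_i=1$, so that \A5 holds. Put
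\[
q=\lceil(\log n)^{3/2}\rceil,\qquad W=\Theta_q\setminus\Theta_{q-1},\qquad
B=\{\bt:\|\bt-\bt_0\|_2\le3/n\}.
\]
Under $P_{\bt}$, let $X^n=0$ if $\bt\in B\cup W$, and $X^n=1$ otherwise. The
loss is
\[
d_n(\bt,\bt')=\min(\|\bt-\bt'\|_2,1)+|\ind_W(\bt)-\ind_W(\bt')| .
\]

Here $j_n=\lfloor\log n\rfloor$, so $\|\bt_0-\bt_{0j_n}\|_2\le2/n$. With
$H_1=1$, all the parameters appearing in \A1 and \A2 lie in $B$, and all the
divergences vanish. Since $k_n\le M_0\log n$, the set $W$ is disjoint from
$\Theta_{k_n}$ for large $n$. This gives \A3 with $D_0=D_2=1$ and $D_1=0$.

For \A4, take $c_1=1$ and $\zeta=1/2$. Let $\bt_1\in\Theta_{k_n}$ and
$\rho=\|\bt_1-\bt_0\|_2$, so that $d_n(\bt_0,\bt_1)=\min(\rho,1)$. If
$\rho\le6/n$, the constant test $1/2$ works for large $n$. If $\rho>6/n$,
every $\bt$ with $d_n(\bt,\bt_1)<\min(\rho,1)/2$ lies outside $B\cup W$, and
the test $\phi=X^n$ makes no error.

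Under $P_0$, the posterior is the prior conditioned on $B\cup W$. The ball
$B$ meets $\Theta_\ell$ only if $e^{-\ell-1}\le3/n$, which forces
$\ell\ge(\log n)/2$ for large $n$. Since $g\le1/2$, we have
$\Pi_\ell(B)\le(3/n)^\ell$. Therefore
\[
\Pi(B)\le(3/n)^{(\log n)/2},\qquad\text{while}\qquad
\Pi(W)=\pi(q)=e^{-o((\log n)^2)} .
\]
Hence $\Pi(W|X^n)\to1$ under $P_0$, and $d_n(\bt,\bt_0)\ge1$ on $W$.
\end{proof}

\end{document}
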